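\documentclass[preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{definition}{Definition}
\newproof{prf}{Proof}

\newcommand{\err}{\operatorname{err}}
\newcommand{\size}{\textbf{size}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\Sim}{\mathrm{Sim}}

\begin{document}

\begin{frontmatter}

\title{On efficient learning without uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blumer et al. (1989) proved that an algorithm learns if it fits its sample with hypotheses from a class of small VC dimension. The known converses give classes whose dimension grows with the length $n$ of an example, even when the number of examples needed does not. We show that this loss is unavoidable, however hypotheses are represented. Assuming one-way functions, we construct a class of VC dimension 1 that is learnable in polynomial time, under every distribution, from $O(\log(1/\delta)/\epsilon)$ examples, but for which the outputs of \textit{every} polynomial-time learner have VC dimension at least $n^{1/2-o(1)}$. Given non-interactive zero-knowledge proofs, the bound becomes $n^{1-o(1)}$, which is optimal. Below the same number of examples, even the tightest algorithm-dependent and distribution-dependent uniform convergence bound is essentially trivial for every efficient learner. Thus efficient binary classification can be possible at the optimal rate while every Occam algorithm, proper or not, does no better than memorising the sample.
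\end{abstract}

\begin{keyword}
Occam algorithms \sep PAC learning \sep uniform convergence \sep VC dimension \sep one-way functions
\MSC[2020] 68Q32 \sep 68Q17
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Must a successful learner prefer simple hypotheses? For binary classification with unlimited computation, the classical answer is that nothing is lost by doing so. A class is learnable exactly when its Vapnik-Chervonenkis (VC) dimension is finite. In that case training errors converge to true errors uniformly over the class, so any member that fits the sample will do \cite{vc,blumer1989}. Blumer et al. \cite{blumer1987,blumer1989} gave this principle a polynomial-time form. An \textit{Occam algorithm} efficiently fits its sample, and the set of hypotheses it can output has VC dimension sublinear in the sample size. They proved that such algorithms learn, and asked for a converse.

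Several converses are known. Board and Pitt \cite{board} proved one for classes closed under exception lists, and Keinath-Esmail \cite{keinath} revisited it with the aim of removing the confidence parameter $\delta$ from the bound. Boosting gives a converse for every class over a finite alphabet if hypotheses may be arbitrary circuits \cite{schapire,freund}; see also \cite{li,survey}. For learners that need only be computable, every learnable class is contained in a class of finite VC dimension with a computable proper learner \cite{dellerose}. The polynomial-time converses, however, all pay for the length $n$ of an example. A learner that needs ten examples, however long they are, is turned into an Occam algorithm whose guarantee may say nothing until it has seen $n$ of them. Since the purpose of the VC dimension is to count examples rather than bits, this leaves the main question open. If a class can be learned efficiently from few examples, can it be learned efficiently with a hypothesis class of small dimension?

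In this paper, we show that it cannot. Assuming one-way functions, we construct a class of VC dimension 1 that a simple polynomial-time algorithm learns from $O(\log(1/\delta)/\epsilon)$ examples under every distribution. Yet the outputs of every polynomial-time learner for this class, in any representation, have VC dimension $n^{1/2-o(1)}$ or more (Theorems \ref{thm:main} and \ref{thm:occam}). Given non-interactive zero-knowledge proofs, the bound rises to $n^{1-o(1)}$, which matches boosting. The failure persists for a properly learnable class that is closed under exception lists (Theorem \ref{thm:exceptions}). It also persists when the VC dimension is replaced by the tightest uniform convergence bound for the given algorithm, target and distribution (Corollary \ref{cor:uniform}).

That tightest bound was introduced by Nagarajan and Kolter \cite{nk}, who showed that it can be vacuous for particular models trained by gradient descent. We use their idea of pairing the training sample with a second, identically distributed sample on which the hypothesis fails. Our pairing defeats all efficient algorithms at once. Learnability without uniform convergence was known for general losses \cite{ssss} and for \textit{partial} concepts \cite{ahhm}, where the classical equivalence does not apply. Our construction can be viewed as forcing an efficient learner to treat an ordinary class as a partial one.

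Computational limits are also known to increase the number of examples \cite{servedio,blanc} and the number of parameters \cite{garg} that a learner needs. In those results the efficient learners use many examples, so large hypothesis classes are in keeping with Occam's razor. Here the number of examples stays optimal. From Bun and Zhandry \cite{bun} we borrow the device of learning by comparing encrypted examples, with commitments and proofs to exclude malformed ones. Their comparisons come from a linear order. Ours form a highly intransitive tournament, as in the theory of P-selective sets \cite{selman,ko}, and the lower bound comes from this intransitivity.

We first fix notation and collect the results that we quote. We then describe the comparison structure and its pair of samples, neither of which involves cryptography. Next we turn this structure into a concept class and prove the main theorem. Finally, we derive the consequences for Occam algorithms. The appendices treat classes of larger dimension and show that one-way functions are necessary.

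\subsection{A note on assumptions}
\label{sec:note}

We prove two versions of each result together, and distinguish them by a constant $\omega$. The case $\omega=2$ assumes that one-way functions exist. The case $\omega=1$ assumes in addition that $\mathbf{NP}$ has non-interactive zero-knowledge proofs. Both assumptions are made precise in Section \ref{sec:crypto}. The lower bounds have the form $n^{\theta}$ for every constant $\theta<1/\omega$.

These bounds do not contradict \cite{board,schapire}, where an arbitrary polynomial in $n$ is allowed. They show that the polynomial cannot be removed and, when $\omega=1$, determine the best exponent for unrestricted hypotheses.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Terminology}

Let $X_n=\{0,1\}^n$ and $[N]=\{1,\dots,N\}$. Logarithms are to base 2. Concepts and hypotheses are subsets of $X_n$, identified with their indicator functions. A concept class $\cC=\bigcup_n\cC_n$ comes with a set of representations, and $\size(c)$ is the length of the shortest representation of $c$. The class is \textit{polynomially evaluable} if $c(x)$ can be computed in polynomial time from $x$ and a representation of $c$.

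An $m$-sample $M$ of $c$ is a sequence of $m$ pairs $(x,c(x))$. A \textit{task} is a pair $(c,\cP)$, where $\cP$ is a distribution on $X_n$. We write $M\sim\cP^m$ if the points of $M$ are drawn independently from $\cP$. The error of $h$ is $\err_{\cP}(h)=\cP(h\triangle c)$, and $\err_M(h)$ is the fraction of entries of $M$ that $h$ mislabels.

An \textit{efficient algorithm} $A$ takes an $m$-sample on $X_n$ and a string $r$ of random coins, runs in time polynomial in $n$ and $m$, and outputs a Boolean circuit $A(M;r)$. This covers every polynomially evaluable representation of hypotheses. In lower bounds we also allow $A$ polynomially long advice depending on $n$ and $m$, so it makes no difference whether parameters such as $\epsilon$, $\delta$ or a bound on the target's size are supplied to it. We let algorithms sample uniformly from finite sets, since coins can simulate this with exponentially small error.

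We say that $A$ \textit{$(\epsilon,\delta)$-learns $\cC$ from $m(n)$ examples} if, for every task $(c,\cP)$ with $c\in\cC_n$, its output on $M\sim\cP^{m(n)}$ has error at most $\epsilon$ with probability at least $1-\delta$. A learner is \textit{proper} if it outputs representations of members of $\cC$.

\subsection{VC dimension and uniform convergence}

A set $Z$ is shattered by $H$ if $\{h\cap Z:h\in H\}=2^Z$. The VC dimension of $H$ is the largest size of a shattered set; it is at most $\log|H|$.

\begin{lem}[{\cite[Theorem 8.3.23]{vershynin}}]
\label{lem:vc}
There is an absolute constant $K$ such that, for every task and every class $H$ of VC dimension at most $v$, where $v\geq1$,
\[
\E_{M\sim\cP^m}\sup_{h\in H}\left|\err_M(h)-\err_{\cP}(h)\right|\leq K\sqrt{v/m}.
\]
\end{lem}

The next quantity discards every hypothesis that the algorithm does not output on a typical sample from the task at hand.

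\begin{definition}[Tightest uniform convergence bound \cite{nk}]
\label{def:unif}
Fix a task, an algorithm $A$ and its coins $r$. Then
\[
\epsilon_{\mathrm{unif}}(m,\delta)=\min_{\mathcal{S}}\ \max_{M,M'\in\mathcal{S}}\left|\err_{M'}(A(M;r))-\err_{\cP}(A(M;r))\right|,
\]
where $\mathcal{S}$ ranges over sets of $m$-samples with $\cP^m(\mathcal{S})\geq1-\delta$.
\end{definition}

\subsection{Occam algorithms}

The \textit{effective hypothesis space} $H^{A,r}_{c,m}$ is the set of hypotheses that $A$ outputs, with coins $r$, on $m$-samples of $c$. Blumer et al. take the union of these spaces over all targets of a given size, so a lower bound for our space also holds for theirs. We use a similarly permissive notion of Occam algorithm.

\begin{definition}[Occam algorithm]
\label{def:occam}
Let $A$ be an efficient algorithm that also receives a number $s$ and may take time polynomial in it. We call $A$ an \textit{$(\epsilon,\delta)$-Occam algorithm} for $\cC$ with bound $v(s,n,m)\geq1$ if the following holds. For every $m$ and every $c\in\cC_n$ with $\size(c)\leq s$, there are classes $H_r$ of VC dimension at most $v(s,n,m)$, one for each coin string $r$, such that every $m$-sample $M$ of $c$ satisfies
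\[
\Pr_r\left[A(M;r)\in H_r\ \text{ and }\ \err_M(A(M;r))\leq\epsilon\right]\geq1-\delta.
\]
\end{definition}

The algorithms of \cite{blumer1989} have $\epsilon=\delta=0$ and $v=p(s,n)m^{\alpha}$, for a polynomial $p$ and a constant $\alpha<1$. The $\delta$-dependent and approximate Occam algorithms of \cite{board,keinath} also satisfy the definition once $\epsilon$ and $\delta$ are fixed. The bound $v=m$ is always achievable by outputting the set of positive examples. Boosting gives a second general bound.

\begin{lem}[\cite{schapire,freund}]
\label{lem:boost}
If an efficient algorithm $(\frac14,\frac14)$-learns $\cC$ from $d$ examples, where $d$ is polynomially bounded in $n$, then for each fixed $\delta>0$ the class has a $(0,\delta)$-Occam algorithm with bound $O(dn\log 2m)$.
\end{lem}

To obtain this form of the result, delete repeated points, so that $m\leq2^n$. Boosting produces a consistent majority vote of $T=O(\log2m)$ hypotheses, each selected from $O(\log(2T/\delta))$ runs of the learner. Once the coins are fixed, each voter is determined by the number of its run and by $d$ labelled examples. There are thus $2^{O(dnT)}$ possible outputs.

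\subsection{Exception lists}

\begin{definition}[\cite{board}]
A class $\cC$ is \textit{closed under exception lists} if, for all $c\in\cC_n$ and $E\subseteq X_n$, the set $c\triangle E$ belongs to $\cC_n$, and a representation of it can be computed from $E$ and a representation of $c$ in time polynomial in $n$ and the length of this input.
\end{definition}

\subsection{Cryptographic tools}
\label{sec:crypto}

The security parameter is $\lambda$. A quantity is \textit{negligible} if it is eventually smaller than every inverse polynomial in $\lambda$. Two distributions are \textit{indistinguishable} if polynomial-size circuits tell them apart with only negligible advantage. One-way functions are likewise taken to be secure against polynomial-size circuits.

\begin{lem}[\cite{hill,ggm,naor}]
\label{lem:tools}
If one-way functions exist, then so do the following.
\begin{enumerate}
\item[(a)] A polynomial-time pseudorandom function $F_{\sigma}$ with seed $\sigma\in\{0,1\}^{\lambda}$, one-bit outputs, and inputs of any prescribed polynomial length. For uniform $\sigma$, oracle access to $F_{\sigma}$ is indistinguishable from oracle access to a random function.
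\item[(b)] A polynomial-time bit commitment $\Com_{\rho}(\,\cdot\,;\xi)$ with a public parameter $\rho\in\{0,1\}^{3\lambda}$ and coins $\xi\in\{0,1\}^{\lambda}$. For every $\rho$, commitments to 0 and to 1 are indistinguishable. All but a $2^{-\lambda}$ fraction of the $\rho$ are \emph{binding}: no string is a commitment to both 0 and 1.
\end{enumerate}
\end{lem}

We commit to a string by committing to its bits with independent coins.

\begin{definition}
\label{def:nizk}
A \textit{non-interactive zero-knowledge proof} for an $\mathbf{NP}$ relation, with statements of length polynomial in $\lambda$, consists of polynomial-time algorithms that generate a reference string, prove a statement from a witness, and deterministically verify a proof. We require three properties.
\begin{enumerate}
\item Honestly generated proofs are always accepted.
\item Except with negligible probability the reference string is \textit{sound}: no false statement has an accepted proof.
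\item A polynomial-time simulator, given any polynomially long list of true statements and no witnesses, outputs a reference string and proofs that are indistinguishable from honestly generated ones.
\end{enumerate}
\end{definition}

Such proofs exist for all of $\mathbf{NP}$ under the decisional linear assumption \cite{gos}, and under the learning with errors assumption \cite{ps,fls}.

\section{Learning without uniform convergence}
\label{sec:main}

\subsection{Records and comparisons}

Fix integers $t\geq3$ and $N\geq2$. Let $\Omega$ be the family of $t^2$-element subsets of $[2t^3]$. For $u,v\in\Omega$, let $\chi(u,v)$ be 1 if $u$ and $v$ intersect, and 0 otherwise. We need one property of $\chi$: its values between two short random lists can be prescribed without changing the distribution of either list.

\begin{lem}
\label{lem:gadget}
For each $\beta\in\{0,1\}$ there is a distribution $\mu_{\beta}$ on pairs $(U,V)\in\Omega^t\times\Omega^t$ under which $U$ is uniform, $V$ is uniform, and $\chi(U_p,V_q)=\beta$ for all $p,q\in[t]$.
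\end{lem}

\begin{prf}
Draw $U'$ and $V'$ uniformly from $\Omega^t$. We first find a permutation $\phi$ of $[2t^3]$ with $\chi(U'_p,\phi V'_q)=\beta$ for all $p,q$. Each list covers at most $t^3$ elements, so for $\beta=0$ we can move the second union off the first. For $\beta=1$, greedily choose $t^2$ distinct elements $e_{pq}\in U'_p$ and $t^2$ distinct elements $f_{pq}\in V'_q$. This is possible because every set has $t^2$ elements. Let $\phi$ send each $f_{pq}$ to $e_{pq}$.

Now take an independent uniform permutation $\psi$ and put $(U,V)=(\psi U',\psi\phi V')$. Applying $\psi$ preserves $\chi$. Each of $\psi$ and $\psi\phi$ is uniform and independent of $(U',V')$, so each of $U$ and $V$ is uniform. \qed
\end{prf}

A \textit{secret} $w$ consists of labels $\ell_1,\dots,\ell_N\in\{0,1\}$ and a matrix $Q_{ij}\in\{0,1\}^{\Omega\times\Omega}$ for each pair $i<j$ in $[N]$. For $i<j$, define
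\begin{equation}
\label{eq:B}
B_{ij}(u,v)=
\begin{cases}
\ell_i&\text{if }\ell_i\neq\ell_j,\\
\chi(u,v)&\text{if }\ell_i=\ell_j.
\end{cases}
\end{equation}
A \textit{cell} is a triple $(i,j,u)$ with $i,j\in[N]$ distinct and $u\in\Omega$. Each cell has a value in $\{0,1\}^{\Omega}$, given for $i<j$ by
\[
T_w(i,j,u)=Q_{ij}(u,\cdot),\qquad T_w(j,i,v)=Q_{ij}(\cdot,v)\oplus B_{ij}(\cdot,v).
\]

A \textit{record} consists of a \textit{slot} $i\in[N]$ and, for every $j\neq i$, a \textit{choice} $u_j\in\Omega$ together with the value $T_w(i,j,u_j)$. Its label is $\ell_i$, which is not part of the record. A \textit{random record} has independent uniform slot and choices.

Let $x$ and $z$ be records in slots $i<j$. Let $u$ be the choice of $x$ for $j$, and $v$ the choice of $z$ for $i$. From the two records alone we can compute
\begin{equation}
\label{eq:compare}
T_w(i,j,u)[v]\oplus T_w(j,i,v)[u]=B_{ij}(u,v).
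\end{equation}
Write $x\to z$ if this bit is 0, and $z\to x$ if it is 1. For records in the same slot, including equal records, we declare that both arrows hold.

\begin{lem}
\label{lem:arrows}
Any two records are joined by an arrow. If $x\to z$ and $x$ has label 1, then $z$ has label 1.
\end{lem}

\begin{prf}
The first claim holds by definition. For the second, consider slots $i<j$ with different labels. By \eqref{eq:B} the bit \eqref{eq:compare} is $\ell_i$, so the arrow goes from the record with label 0 to the record with label 1. \qed
\end{prf}

\subsection{Twin samples}

A record $z$ is known to be positive if a positive example points to it, and negative if it points to a negative example. We now arrange that neither happens for almost every record of a second sample, although that sample is perfectly typical.

\begin{lem}
\label{lem:twins}
Let $1\leq m\leq N^{1-2/t}$. There is a randomised procedure that takes $w$ and outputs two sequences $M,M'$ of $m$ records, with the following properties.
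\begin{enumerate}
\item[(a)] For every $w$, each of $M$ and $M'$ is distributed as $m$ independent random records.
\item[(b)] Let $w$ be uniform and let $z$ be a uniformly chosen entry of $M'$. Any randomised function of $M$, the labels of $M$, and $z$ differs from the label of $z$ with probability at least $\frac12-2N^{-2/t}$.
\end{enumerate}
For fixed $t$, the procedure runs in time polynomial in $N$.
\end{lem}

\begin{prf}
Choose all $2m$ slots independently and uniformly. For each ordered pair $(i,j)$ with $i\neq j$, independently draw $(U^{ij},V^{ij})$ from $\mu_{\beta_{ij}}$, where
\[
\beta_{ij}=\ell_i\ \text{ if } i<j,\qquad \beta_{ij}=1-\ell_i\ \text{ if } i>j.
\]
For $p\leq t$, the $p$th record of $M$ in slot $i$ uses $U^{ij}_p$ as its choice for $j$. For $q\leq t$, the $q$th record of $M'$ in slot $j$ uses $V^{ij}_q$ as its choice for $i$. Any further records in a slot use fresh uniform choices. Values are read from $T_w$. For every $w$, the lists $U^{ij}$ are independent and uniform, and so are the lists $V^{ij}$. This proves (a).

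For (b), let $j$ be the slot of $z$. Call the outcome \textit{good} if $j$ does not occur in $M$ and no slot occurs more than $t$ times in either sequence. The probability that it is not good is at most
\[
\frac mN+2\binom m{t+1}N^{-t}\leq\frac mN+2m\left(\frac mN\right)^t\leq3N^{-2/t}.
\]
Condition on the slots and the position of $z$, assuming they are good, and on all labels other than $\ell_j$. Then $\ell_j$ is still uniform and the labels of $M$ are fixed. It suffices to show that the distribution of $(M,z)$ does not depend on $\ell_j$.

The choices in $M$ and $z$ all come from pairs $(U^{ik},V^{ik})$ whose first index $i$ differs from $j$. The distribution of such a pair depends on $w$ only through $\ell_i$. Hence these choices are independent of $\ell_j$, and we condition on them too.

It remains to consider the values. Different pairs of slots use independent uniform matrices, so we may treat each pair separately. A pair that does not contain $j$ does not involve $\ell_j$. For a pair $\{i,j\}$, write $Q$ and $B$ for its two matrices. The records reveal the rows of $Q$ indexed by some set $\Omega_1$ and the columns of $Q\oplus B$ indexed by some set $\Omega_2$. One of these sets consists of the choice of $z$ for $i$. The other, possibly empty, consists of the choices for $j$ of the records of $M$ in slot $i$. Since $Q$ is uniform, the revealed bits are uniform subject to one constraint for each $(u,v)\in\Omega_1\times\Omega_2$: the two bits at that position sum to $B(u,v)$.

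Every such entry $B(u,v)$ equals $\beta_{ij}$. If $\ell_j=\ell_i$, this follows from Lemma \ref{lem:gadget} and the symmetry of $\chi$. If $\ell_j\neq\ell_i$, the entry is $\ell_{\min(i,j)}$, which is again $\beta_{ij}$. As $\beta_{ij}$ does not depend on $\ell_j$, neither does the distribution of the revealed bits. Any prediction therefore errs with probability $\frac12$ on a good outcome, and (b) follows. \qed
\end{prf}

\subsection{Certified records}

A concept must label every string, and a learner must succeed under every distribution. We therefore need a public test that rejects forged records and reveals nothing further about $w$.

Call $(\lambda,t,N,n)$ \textit{admissible} if $t\geq3$, $N\geq2$, $|\Omega|\leq\lambda$ and $N^{\omega}\lambda^b\leq n\leq2^{\lambda}$. Here $b$ is a constant fixed below. A \textit{key} $\kappa$ contains admissible parameters, a seed $\sigma$ and a commitment parameter $\rho$. The bits of its secret $w$ are the values of $F_{\sigma}$ at distinct fixed inputs. The key determines a \textit{public string} $y$, which begins with the parameters and $\rho$, and a way of certifying the value of a cell.

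\textit{The case $\omega=2$.} The rest of $y$ consists of commitments to the labels and to the value of every cell. The coins for these commitments are further values of $F_{\sigma}$. The certificate for a cell is the string of coins used for that cell, and it is checked by recomputing the commitment. The key is \textit{sound} if $\rho$ is binding.

\textit{The case $\omega=1$.} The key also contains coins for generating a reference string and for committing to $\sigma$. The rest of $y$ consists of this reference string and this commitment. A certificate that a cell $e$ has value $\tau$ is a zero-knowledge proof that the commitment opens to a seed whose secret $w$ satisfies $T_w(e)=\tau$. A value depends on at most $|\Omega|+2$ bits of $w$, so a witness can be checked in time polynomial in $\lambda$. The key is \textit{sound} if $\rho$ is binding and the reference string is sound.

In both cases, keys and certificates have length polynomial in $\lambda$. We fix $b$ so that a key has at most $\lambda^b$ bits, and so that $y$, a record and $N-1$ certificates together fit into $N^{\omega}\lambda^b$ bits. A uniformly random key with given parameters is sound except with negligible probability. For a sound key, only true values have accepted certificates, and every key with the same public string has the same labels.

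\begin{lem}
\label{lem:simulate}
Let $t$ be fixed and let $n$ be polynomially bounded in $\lambda$. Consider a randomised polynomial-size circuit that maps $w$ to a list of cells $e_1,\dots,e_k$ and a string $\zeta$. There is a randomised algorithm $\Sim$, depending only on the parameters, for which the following are indistinguishable:
\begin{enumerate}
\item $(\zeta,y,\pi_1,\dots,\pi_k)$, where $w$ and $y$ come from a uniform key and $\pi_i$ is an honestly generated certificate for $e_i$;
\item $(\zeta,\Sim(e_1,T_w(e_1),\dots,e_k,T_w(e_k)))$, where $w$ is uniform.
\end{enumerate}
\end{lem}

\begin{prf}
We change the first experiment in steps, each of which is undetectable.

Let $\omega=2$. The experiment uses $\sigma$ only through polynomially many calls to $F_{\sigma}$, so we may replace $F_{\sigma}$ by a random function. Now $w$ is uniform, and the commitment coins are independent of $w$, $\zeta$ and the list. The coins for the labels and for the unlisted cells are used nowhere else. By Lemma \ref{lem:tools}(b), we may replace those commitments, one bit at a time, by commitments to 0. The resulting public string and certificates can be generated from the listed cells and their values.

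Let $\omega=1$. The statements to be proved are true and are independent of the reference string. We may therefore replace the reference string and the proofs by simulated ones. The coins of the commitment to $\sigma$ are now used nowhere else, so we may commit to $0^{\lambda}$ instead. After this, $\sigma$ is used only through calls to $F_{\sigma}$, which we replace by a random function. Again $w$ is uniform, and the public string and certificates are generated from the listed cells and their values. \qed
\end{prf}

\subsection{The concept class}

A point of $X_n$ is \textit{valid for $y$} if it consists of $y$, a slot $i$ and, for each $j\neq i$, a choice $u_j$, a claimed value of the cell $(i,j,u_j)$ and an accepted certificate for that value, followed by zeros. The parameters in $y$ must be admissible and must specify the length $n$. Validity can be tested in polynomial time, and a point is valid for at most one $y$. For a sound key $\kappa$ with public string $y$, let
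\[
c_{\kappa}=\{x\in X_n:\ x\text{ is valid for }y\text{ and its slot }i\text{ has }\ell_i=1\}.
\]
Let $\cC$ be the class of all $c_{\kappa}$, represented by their keys.\footnote{Some authors require the set of representations to be decidable in polynomial time. Injective one-way functions give commitments that are always binding \cite{goldreich}, and the proofs of \cite{gos} are sound for every output of the generator. With these tools every key is sound, and the requirement is met.} It is polynomially evaluable. Any two of its members are equal or disjoint, so it has VC dimension 1.

Every point that is valid for the public string of a sound key contains a true record, so Lemma \ref{lem:arrows} applies to such points. The learner $L$ works as follows:
\begin{enumerate}
\item If the sample has no positive example, output the empty set.
\item Otherwise, read $y$ from a positive example.
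\item Output $\{z:\ z\text{ is valid for }y\text{ and }x\to z\text{ for some positive example }x\}$.
\end{enumerate}

\begin{lem}
\label{lem:learner}
The algorithm $L$ is deterministic and efficient, and its output is consistent with the sample. For every task $(c,\cP)$ with $c\in\cC$, and all $m,k\geq1$,
\[
\E_{M\sim\cP^m}\left[\err_{\cP}(L(M))^k\right]\leq\binom{m+k}{k}^{-1}.
\]
\end{lem}

\begin{prf}
Validity and arrows can be computed in polynomial time. By Lemma \ref{lem:arrows}, $L(M)$ is a subset of $c$ that contains every positive example.

Draw $x_1,\dots,x_{m+k}$ independently from $\cP$. Call a $k$-element set $J\subseteq[m+k]$ \textit{isolated} if the points indexed by $J$ are all positive and none of them receives an arrow from a positive point indexed outside $J$. At most one set is isolated. Indeed, if $J\neq J'$ were both isolated, then $i\in J\setminus J'$ and $j\in J'\setminus J$ would index positive points with no arrow in either direction, contrary to Lemma \ref{lem:arrows}.

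By symmetry, the last $k$ indices form an isolated set with probability at most $\binom{m+k}{k}^{-1}$. This is exactly the event that $L$, run on the first $m$ points, errs on each of the last $k$. Its probability is the stated expectation. \qed
\end{prf}

\begin{thm}
\label{thm:main}
Under the assumption of Section \ref{sec:note}, there is a polynomially evaluable class $\cC$ of VC dimension 1 with the following properties.
\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm, given only the sample, $(\epsilon,\delta)$-learns $\cC$ from any $m\geq\frac2{\epsilon}\lceil\log\frac1{\delta}\rceil$ examples. Its expected error is at most $\frac1{m+1}$.
\item[(b)] Fix $0<\theta<1/\omega$ and $\eta>0$. For all large $n$ there is a distribution on tasks $(c,\cP)$ with $c\in\cC_n$ and $\size(c)\leq n^{\eta}$. For each task and each $m\leq n^{\theta}$ there is a joint distribution of two samples $M\sim\cP^m$ and $M'\sim\cP^m$ such that every efficient algorithm $A$ satisfies
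\[
\E\left[\err_{M'}(A(M;r))\right]\geq\tfrac12-o(1).
\]
The expectation is over the task, the samples and the coins. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $m$.
\end{enumerate}
\end{thm}

\begin{prf}
For (a), we use $L$. The case $k=1$ of Lemma \ref{lem:learner} bounds the expected error. For $k=\lceil\log\frac1{\delta}\rceil$, Markov's inequality and $\binom{m+k}k\geq(m/k)^k$ give
\[
\Pr\left[\err_{\cP}(L(M))>\epsilon\right]\leq\left(\frac{k}{\epsilon m}\right)^k\leq2^{-k}\leq\delta.
\]

For (b), choose integer constants $a$ and $t$ so large that
\[
\frac{b}{\omega a+b}\leq\eta\qquad\text{and}\qquad\frac{a}{\omega a+b}\left(1-\frac2t\right)>\theta.
\]
Put $\lambda=\lfloor n^{1/(\omega a+b)}\rfloor$ and $N=\lambda^a$. For large $n$, these parameters are admissible, keys have at most $n^{\eta}$ bits, and $n^{\theta}\leq N^{1-2/t}$. Moreover, $n$ is polynomially bounded in $\lambda$.

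Draw a uniform sound key $\kappa$ with these parameters and let $c=c_{\kappa}$. To draw a point from $\cP$, take a random record and attach $y$ and honestly generated certificates. To draw $M$ and $M'$, take the two sequences of Lemma \ref{lem:twins}, attach $y$ and certificates in the same way, and add the labels. By Lemma \ref{lem:twins}(a), both samples have distribution $\cP^m$.

The expectation in (b) is the probability that $A(M;r)$ mislabels a uniformly chosen entry $z$ of $M'$. Drawing $\kappa$ from all keys, rather than the sound ones, changes this probability negligibly. Now apply Lemma \ref{lem:simulate} to the following circuit. It generates the two sequences of records and the entry $z$, and lists the cells that occur in $M$ and $z$. Its string $\zeta$ holds the records and labels of $M$ and $z$. From $\zeta$, $y$ and the certificates, a polynomial-size test can assemble the points, run $A$, evaluate the resulting circuit on $z$, and report whether it errs. So the probability of error changes negligibly when we pass to the second experiment of Lemma \ref{lem:simulate}.

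In that experiment $w$ is uniform, and the input of $\Sim$ is determined by the records of $M$ and $z$. The prediction is therefore a randomised function of those records and the labels of $M$. By Lemma \ref{lem:twins}(b), it errs with probability at least $\frac12-2N^{-2/t}$. The negligible terms are uniform in $n$ and $m$, because the worst pair $(n,m)$ for each $\lambda$ can be built into the circuits. \qed
\end{prf}

\begin{cor}
\label{cor:uniform}
For the tasks of Theorem \ref{thm:main}(b), every efficient algorithm $A$, every $m\leq n^{\theta}$ and every $0<\delta<1$,
\[
\E\left[\epsilon_{\mathrm{unif}}(m,\delta)\right]\geq\tfrac12-2\delta-\E\left[\err_{\cP}(A(M;r))\right]-o(1).
\]
\end{cor}

\begin{prf}
Fix the task and the coins, and let $\mathcal{S}$ attain the minimum in Definition \ref{def:unif}. With probability at least $1-2\delta$, both $M$ and $M'$ lie in $\mathcal{S}$. In that case the output $h$ satisfies $\err_{M'}(h)\leq\err_{\cP}(h)+\epsilon_{\mathrm{unif}}(m,\delta)$. Otherwise $\err_{M'}(h)\leq1$. Take expectations and apply Theorem \ref{thm:main}(b). \qed
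\end{prf}

Thus every accurate efficient learner has a uniform convergence bound close to $\frac12$ or above. By contrast, Lemma \ref{lem:vc} gives the bound $O(1/\sqrt m)$, for fixed $\delta$, to an inefficient learner that searches for a consistent member of $\cC$.

\section{Consequences for Occam algorithms}
\label{sec:occam}

\begin{thm}
\label{thm:occam}
Let $\cC$ be the class of Theorem \ref{thm:main}. Fix $0<\theta<1/\omega$, $\eta>0$, and $\epsilon,\delta\geq0$ with $\gamma=\frac12-\epsilon-\delta>0$.
\begin{enumerate}
\item[(a)] If $\cC$ has an $(\epsilon,\delta)$-Occam algorithm with bound $v$, then for all large $n$ and all $m\leq n^{\theta}$,
\[
v(\lfloor n^{\eta}\rfloor,n,m)\geq\frac{\gamma^2}{16K^2}\,m.
\]
\item[(b)] Suppose that an efficient algorithm $A$ $(\epsilon,\delta)$-learns $\cC$ from a polynomially bounded number $m(n)$ of examples. Then for all large $n$ there are coins $r$ and a target $c\in\cC_n$ with $\size(c)\leq n^{\eta}$ such that $H^{A,r}_{c,m(n)}$ has VC dimension at least $n^{\theta}$.
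\end{enumerate}
\end{thm}

\begin{prf}
For (a), draw a task and samples $M,M'$ as in Theorem \ref{thm:main}(b). Run the Occam algorithm on $M$ with $s=\lfloor n^{\eta}\rfloor$ and independent coins $r$, and call its output $h$. With probability at least $1-\delta$ we have $h\in H_r$ and $\err_M(h)\leq\epsilon$, and then
\[
\err_{M'}(h)\leq\epsilon+\sup_{g\in H_r}\left|\err_M(g)-\err_{\cP}(g)\right|+\sup_{g\in H_r}\left|\err_{M'}(g)-\err_{\cP}(g)\right|.
\]
Given the task and $r$, the class $H_r$ is fixed and each sample has distribution $\cP^m$. Lemma \ref{lem:vc} therefore gives
\begin{equation}
\label{eq:occam}
\E\left[\err_{M'}(h)\right]\leq\delta+\epsilon+2K\sqrt{v/m}.
\end{equation}
For large $n$ the left side is at least $\frac12-\frac{\gamma}2$. Hence $2K\sqrt{v/m}\geq\frac{\gamma}2$, which is (a).

For (b), define an algorithm $A'$ as follows. Given a $k$-sample $M$, it draws $m(n)$ entries of $M$ independently and uniformly, and runs $A$ on them. Since $A$ learns under the uniform distribution on the entries of $M$, the output $h$ has $\err_M(h)\leq\epsilon$ with probability at least $1-\delta$. It always lies in $H^{A,r}_{c,m(n)}$, where $r$ denotes the coins passed to $A$. So $A'$ is an $(\epsilon,\delta)$-Occam algorithm. Its bound is the largest VC dimension of these spaces over all $r$ and all $c\in\cC_n$ of size at most $s$, or 1 if that is greater. Apply (a) with an exponent $\theta'\in(\theta,1/\omega)$ and the sample size $k=\lfloor n^{\theta'}\rfloor$. \qed
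\end{prf}

Part (a) says that, for these sample sizes, no Occam algorithm improves on memorisation by more than a constant factor. Part (b) becomes an infinite gap if all lengths are taken together. Reading a string $x$ as the binary fraction $0.x1$ makes $\cC$ a class of subsets of the real line. It is learnable from a constant number of examples, in time polynomial in their length in bits. Every learner with these two properties uses a hypothesis class of infinite VC dimension.

We next show that the hypotheses of Board and Pitt's theorem do not help.

\begin{thm}
\label{thm:exceptions}
Under the assumption of Section \ref{sec:note}, there is a polynomially evaluable class $\cC^+$, closed under exception lists, with the following properties.
\begin{enumerate}
\item[(a)] Given a bound $s$ on the size of the target, a polynomial-time algorithm properly learns $\cC^+$ from $O\left((s^{O(1)}+\log\frac1{\delta})/\epsilon\right)$ examples, independently of $n$.
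\item[(b)] Let $p$ be a polynomial, and let $\epsilon+\delta<\frac12$, $0\leq\alpha<1$ and $0\leq\nu<(1-\alpha)/\omega$. Then $\cC^+$ has no $(\epsilon,\delta)$-Occam algorithm with bound $p(s)\,n^{\nu}m^{\alpha}$.
\end{enumerate}
\end{thm}

\begin{prf}
Let $z$ be valid for $y$, with slot $j$. The \textit{features} of $z$ are the slot $j$ and, for each $i\neq j$ and $u\in\Omega$, the tuple $(j,i,v,u,\tau[u])$. Here $v$ is the choice of $z$ for $i$ and $\tau$ is the accompanying value. For given $y$ there are at most $N+2N^2|\Omega|^2\leq3n^4$ possible features. For a set $\Phi$ of features, let $g_{y,\Phi}$ be the set of points that are valid for $y$ and have a feature in $\Phi$. We also allow an empty $y$ and $\Phi$, giving the empty set.

Every $c_{\kappa}$ has this form, with $\Phi=\{j:\ell_j=1\}$. So does every output of $L$. Indeed, fix $x$ in slot $i$. For $z$ in a slot $j\neq i$, equation \eqref{eq:compare} shows that whether $x\to z$ is determined by the feature $(j,i,v,u,\tau[u])$ in which $u$ is the choice of $x$ for $j$.

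Let $\cC^+$ consist of all sets $g_{y,\Phi}\triangle E$ with $E\subseteq X_n$. Its representations are the sound keys and the tuples $(1^n,y,\Phi,E)$, with $\Phi$ and $E$ listed in full. A key can be converted to a tuple in time polynomial in $n$, so $\cC^+$ is polynomially evaluable and closed under exception lists.

We prove (a). If $s<n$, the target is represented by a key, and we run $L$. If $s\geq n$, the target is $g_{y,\Phi}\triangle E$ with $|E|\leq s$. We delete repeated examples and proceed as follows:
\begin{enumerate}
\item For each $y'$ for which some example is valid, let $\Phi'$ be the set of features held by at most $s$ of the negative examples valid for $y'$. Take $g_{y',\Phi'}$ as a candidate. Take the empty set as a further candidate.
\item Output the candidate with the fewest mistakes on the sample, with those mistakes as its exception list.
\end{enumerate}
If no example is valid for $y$, the empty set makes at most $s$ mistakes. Otherwise consider $y'=y$. A negative example that is valid for $y$ and has a feature in $\Phi$ lies in $E$, so $\Phi\subseteq\Phi'$. This candidate therefore misses at most $s$ positive examples, and by construction it accepts at most $3n^4s$ negative ones. Since $n\leq s$, the output is a consistent hypothesis with a representation of length $s^{O(1)}$. There are $2^{s^{O(1)}}$ such representations, and one with error above $\epsilon$ survives $m$ examples with probability at most $e^{-\epsilon m}$. The union bound of \cite{blumer1987} gives (a).

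For (b), an Occam algorithm for $\cC^+$ is also one for $\cC$ with the same bound. Choose $\theta<1/\omega$ with $\theta(1-\alpha)>\nu$. Then choose $\eta$ so small that $p(n^{\eta})\,n^{\nu}=o(n^{\theta(1-\alpha)})$. At $s=\lfloor n^{\eta}\rfloor$ and $m=\lfloor n^{\theta}\rfloor$ the proposed bound is $o(m)$, contradicting Theorem \ref{thm:occam}(a). \qed
\end{prf}

For $\omega=1$, the last argument excludes every bound $p(s)n^{\nu}m^{\alpha}$ for $\cC$ with $\alpha+\nu<1$. This threshold is exact. If we memorise when $m\leq n$ and use Lemma \ref{lem:boost} when $m>n$, we obtain the bound $O(n^{\nu}m^{\alpha})$ for all $\alpha,\nu\in(0,1]$ with $\alpha+\nu>1$.

\section{Conclusion}
\label{sec:conclusion}

A binary concept class can be as simple as the VC dimension allows, and efficiently learnable at the optimal rate, while every efficient learner for it must use a complex hypothesis class. In general, passing from an efficient learner to an Occam algorithm costs at most a factor $O(n\log m)$, and under standard assumptions it can cost $n^{1-o(1)}$. This cost cannot be avoided by changing the representation, tolerating training errors, letting the bound depend on $\delta$, or closing the class under exception lists.

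The class is artificial, and we do not know a natural one that behaves in the same way. Our results concern uniform convergence over the hypotheses that a learner actually outputs. They do not exclude other explanations of generalisation, such as the symmetry argument of Lemma \ref{lem:learner} or the analysis of a surrogate hypothesis \cite{negrea}. We leave open whether one-way functions alone give the exponent 1.

\appendix

\section{Classes of larger dimension}

Taking several copies of $\cC$ shows that, when $\omega=1$, the product $dn$ in Lemma \ref{lem:boost} is nearly optimal for every $d$.

\begin{thm}
Let $d=d(n)$ be polynomially bounded. Let $\cC^{(d)}$ consist of the sets $\{(g,x):x\in c_g\}\subseteq[d]\times X_n$ with $c_1,\dots,c_d\in\cC_n$. This class has VC dimension at most $d$ and an efficient learner with expected error at most $\frac d{m+1}$. Fix $0<\theta<1/\omega$ and $\epsilon+\delta<\frac12$. For large $n$, every efficient algorithm that $(\epsilon,\delta)$-learns $\cC^{(d)}$ from polynomially many examples has an effective hypothesis space of VC dimension at least $dn^{\theta}$.
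\end{thm}

\begin{prf}
A shattered set has at most one point in each block $\{g\}\times X_n$. To learn, run $L$ separately in each block. By the proof of Lemma \ref{lem:learner}, among any $m+1$ points at most one per block is mislabelled when the other $m$ are used for training. By symmetry, the expected error is at most $\frac d{m+1}$.

Choose $\theta<\theta_1<\theta_2<1/\omega$ and put $m=d\lfloor n^{\theta_1}\rfloor$. Draw $d$ independent tasks from Theorem \ref{thm:main}(b) with exponent $\theta_2$, one for each block, and give the blocks equal probability. Draw one uniform sequence of $m$ block numbers and use it for both $M$ and $M'$. Call a block \textit{small} if it occurs at most $n^{\theta_2}$ times. Fill the small blocks with the paired samples of Theorem \ref{thm:main}(b), and the others with independent samples. Each of $M$ and $M'$ then consists of independent examples from the combined task.

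The block of a uniformly chosen position occurs at most $1+n^{\theta_1}$ times in expectation, so it is small with probability $1-o(1)$. Fix the sequence of block numbers and a small block $g$ that occurs in it. Given block $g$ of $M$, an efficient algorithm can generate the other blocks from keys of its own, all of which are sound except with negligible probability. It can then run any efficient $A$ and restrict the output to block $g$. By Theorem \ref{thm:main}(b), the expected error on block $g$ of $M'$ is at least $\frac12-o(1)$. This is uniform over sequences and blocks, since the worst choice can be given as advice.

Thus $\E[\err_{M'}(A(M;r))]\geq\frac12-o(1)$ for every efficient $A$. The proof of Theorem \ref{thm:occam} now gives VC dimension at least $\gamma^2m/(16K^2)$, which exceeds $dn^{\theta}$ for large $n$. \qed
\end{prf}

\section{One-way functions are necessary}

The tasks of Theorem \ref{thm:main} are \textit{efficiently generated}: up to negligible statistical error, a polynomial-time algorithm on input $1^n$ outputs a representation of $c$ and a circuit that samples $\cP$. With this property included, the case $\omega=2$ of the theorem is equivalent to its assumption.

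\begin{thm}
Suppose that a polynomially evaluable class of VC dimension 1 satisfies the conclusion of Theorem \ref{thm:main}(b), for some $\theta>0$, with efficiently generated tasks. Then one-way functions exist.
\end{thm}

\begin{prf}
Let $m=\lfloor n^{\theta}\rfloor$, and let $f_n$ map the coins $\xi$ used to generate a task and an $m$-sample to that sample $M$. Suppose that there are no one-way functions. By the theorem of Impagliazzo and Luby \cite{il}, there are then randomised polynomial-size circuits $I_n$ such that $(I_n(f_n(\xi)),f_n(\xi))$ is within statistical distance $\frac1{10}$ of $(\xi,f_n(\xi))$ for infinitely many $n$.

Let $A$ output a circuit for the concept generated by the coins $I_n(M)$. For those $n$, with probability at least $\frac9{10}-o(1)$ this concept belongs to the class and is consistent with $M$. The argument for \eqref{eq:occam}, with $\epsilon=0$ and $v=1$, bounds its expected error on $M'$ by $\frac1{10}+2K/\sqrt m+o(1)$. This contradicts the conclusion of Theorem \ref{thm:main}(b). \qed
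\end{prf}

\end{document}
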